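# Exact Threshold Conditions for a Distributed Event-triggered Algorithm for Matrix-variable Convex Optimization with Unequal Trigger Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chai, Xia, Qin, Feng and Xu gave a distributed event-triggered algorithm for matrix-variable convex optimization whose triggering threshold $\delta(t)$ decays exponentially. We determine how slowly it may decay. We consider nonincreasing vanishing thresholds, a connected undirected graph, matrices with at least two entries, and trigger gains that are not all equal. For costs with Lipschitz gradients under linear equality constraints, the algorithm converges on every solvable problem if and only if $\int\delta^4<\infty$. The exponent is $2+2\nu$ for $\nu$-Hölder gradients with $1/2\le\nu\le1$. With general convex constraints satisfying Slater's condition it is $2$, and a half-space constraint already forces this value. When the limit is nonzero, every threshold with such a guarantee makes the number of broadcasts by time $T$ grow faster than $T^{5/4}$ in the Lipschitz case and $T^{3/2}$ in the general case. Both orders are attained up to logarithmic factors.

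**Keywords:** Matrix-variable convex optimization; distributed algorithm; event-triggered mechanism; triggering threshold; lower bound; linear matrix equation.

## 1. Introduction

Linear matrix equations and image restoration lead to optimization problems in which every message between agents is a full matrix. Event-triggered mechanisms reduce this traffic by letting an agent broadcast only when its last message has become too inaccurate. A slowly decaying tolerance saves messages but may destroy convergence.

Chai et al. [1] add such a mechanism to a matrix version of the projected primal–dual dynamics of [2, 3]. They state convergence and the absence of Zeno behavior for an exponentially decaying threshold. In these dynamics each agent's multiplier integrates its own state, so it keeps moving after the optimum is reached. Zeng et al. [4] regard such unbounded auxiliary states as a drawback and remove them.

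Other event-triggered algorithms are analyzed under strong convexity [5, 6], with summable thresholds [7, 8], or with diminishing stepsizes [9]. Ergodic gradient bounds under decaying thresholds are given in [10]. The Lyapunov argument of [1] itself needs only $\int\delta^2<\infty$. For primal–dual algorithms with constant gains and merely convex costs, we know of no earlier proof that the states converge under a weaker integrability condition, and of no matching necessary condition.

We show that the moving multiplier determines the answer for the algorithm of [1]. It turns the sampling error into a fast sawtooth, which acts like the dither of nonlinear control [11]. The contributions are as follows.

- For costs with $\nu$-Hölder gradients and linear equality constraints, we prove convergence whenever $\int\delta^{2+2\nu}<\infty$. Neither strong convexity nor a bounded optimal set is needed.
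- For unequal trigger gains and matrices with at least two entries, we prove that this condition is necessary when $\nu\ge1/2$, and that $\int\delta^2<\infty$ is necessary once set constraints are allowed. The counterexamples fail from every initial state, and their optimal sets can be taken compact.
- We compute the asymptotic number of broadcasts for a nonzero limit. It is exponential in time for the threshold of [1], and no vanishing threshold gives a uniform dwell time.

The lower bounds concern this algorithm and its triggering rule, not all event-triggered schemes.

Section 2 collects preliminaries, and Section 3 describes the problem and the algorithm. Section 4 contains the main results, Section 5 treats linear matrix equations, and Section 6 concludes. Two longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Matrices

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_q$ for the entrywise $q$-norm. For $K\succeq0$, let $\|z\|_K^2=\langle z,Kz\rangle$, and let $K^\dagger$ be the pseudoinverse. The symbols $E_1,E_2$ denote two distinct standard basis matrices of $\mathbb R^{m\times n}$. Positive constants $c,C$ may change from line to line and do not depend on time.

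### 2.2. Graph Theory

The $N\ge2$ agents communicate over a graph with weights $a_{ij}$ and Laplacian $L$. We also write $L$ for $L\otimes I_m$, which acts on stacked matrices $x=\operatorname{col}\{X_1,\dots,X_N\}$. For a connected undirected graph, $Lx=0$ means that all $X_i$ agree, and the blocks of $Lx$ always sum to zero.

### 2.3. Convex Analysis and Stability

The projection onto a closed convex set $\Omega$ is denoted by $P_\Omega$. If $F$ is finite and convex and $x(\cdot)$ is absolutely continuous, then for almost every $t$ we have $\frac{d}{dt}F(x)=\langle\eta,\dot x\rangle$ for all $\eta\in\partial F(x)$. We use two more standard facts.

**Lemma 2.1.** *Let $F$ be convex with a globally $\nu$-Hölder gradient, $0<\nu\le1$. With $G=\nabla F(x)-\nabla F(x')$,*
$$\langle G,x-x'\rangle\ge F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle\ge c\|G\|^{1+1/\nu}.$$

*Proof.* The first inequality is convexity. The middle expression is nonnegative for all $x$. If $M$ is the Hölder constant, a step of length $(\|G\|/M)^{1/\nu}$ in direction $-G$ lowers it by at least $\frac{\nu}{1+\nu}M^{-1/\nu}\|G\|^{1+1/\nu}$. □

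**Lemma 2.2** (Barbalat). *If $z(t)$ converges and $\dot z$ is the sum of a uniformly continuous function and a function tending to zero, then $\dot z\to0$.*

## 3. Problem description and algorithm design

### 3.1. Problem Description

Consider
$$\min_{X\in\mathbb R^{m\times n}}\ \sum_{i=1}^Nf^i(X)\quad\text{s.t.}\quad g^i(X)\le0,\quad A_iX=b_i,\quad X\in\Omega_i\quad(1\le i\le N).\tag{1}$$
The $f^i$ and the components of the $g^i$ are finite convex functions, and the $\Omega_i$ are closed convex sets. Assumptions 1 and 2 hold throughout.

**Assumption 1.** Problem (1) has an optimal solution. Some $\hat X\in\bigcap_i\operatorname{int}\Omega_i$ satisfies $g^i(\hat X)<0$ and $A_i\hat X=b_i$ for all $i$.

**Assumption 2.** The graph is undirected and connected.

Let $\mathcal P$ be the class of all such problems. For $0<\nu\le1$, let $\mathcal P_\nu$ be the subclass with equality constraints only, if any, and with globally $\nu$-Hölder gradients $\nabla f^i$.

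Put $F(x)=\sum_if^i(X_i)$, $A=\operatorname{diag}(A_i)$ and $\Omega=\prod_i\Omega_i$. Stack the $b_i$ into $b$ and the $g^i(X_i)$ into $g(x)$. A *KKT point* $(x^*,\lambda^*,\mu^*,\gamma^*)$ satisfies
$$Lx^*=0,\quad Ax^*=b,\quad\gamma^*=(\gamma^*+g(x^*))^+,\quad x^*=P_\Omega(x^*-Q^*).$$
Here $Q^*=\eta^*+\zeta^*+L\lambda^*-A^T\mu^*$ for some $\eta^*\in\partial F(x^*)$ and $\zeta^*\in\sum_j\gamma_j^*\partial g_j(x^*)$. The primal parts of KKT points are exactly the stacked copies of optimal solutions [1, Theorem 4.1]. We call these points optimal too.

### 3.2. Distributed Event-triggered Algorithm

With $\pi=(\gamma+g(x))^+$, the algorithm of [1] is
$$\begin{aligned}&\dot x=2[P_\Omega(x-Q)-x],\qquad\dot\lambda=x,\qquad\dot\mu=b-Ax,\qquad\dot\gamma=\pi-\gamma,\\&Q=\eta+\zeta+L(\tilde x+\tilde\lambda)-A^T\mu+A^T(Ax-b),\end{aligned}\tag{2}$$
where $\eta\in\partial F(x)$ and $\zeta\in\sum_j\pi_j\partial g_j(x)$. The blocks $\tilde X_i,\tilde\lambda_i$ are the values last broadcast by agent $i$. Its broadcast times are $t_0^i=0$ and
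$$t^i_{k+1}=\inf\{t>t_k^i:\ \|\tilde X_i-X_i\|+\|\tilde\lambda_i-\lambda_i\|\ge\kappa_i\delta(t)\},\tag{3}$$
with fixed gains $\kappa_i>0$. The error $e=\tilde x-x+\tilde\lambda-\lambda$ therefore satisfies $\|e_i\|\le\kappa_i\delta$. The choice in [1] is
$$\kappa_i=\Big(\alpha+\sum_ja_{ij}^2\Big)^{-1},\qquad\delta(t)=\omega e^{-\varsigma t}.$$

**Definition 3.1.** A *threshold* is a positive, nonincreasing, locally absolutely continuous function $\delta$ with $\delta(t)\to0$. It is *admissible* for a class if, on every problem of the class and along every solution of (2)–(3), all $X_i(t)$ converge to one optimal solution.

The next assumption is used only where it is mentioned.

**Assumption 3.** $mn\ge2$, and the gains $\kappa_i$ are not all equal.

The gains of [1] are unequal, for example, on every nonregular graph with unit weights.

**Remark 1.** A solution is a locally absolutely continuous trajectory on $[0,\infty)$ that satisfies (2) almost everywhere. For nonsmooth data the right-hand side need not be convex-valued (cf. [12]), and we make no existence claim. For differentiable data, which includes all our counterexamples, Peano's theorem applies between events. Lemma 4.1 below bounds states and velocities on bounded time intervals, which excludes blow-up and Zeno behavior.

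## 4. Main Results

We first recast the Lyapunov estimate of [1, 3]. Fix a KKT point and put $\xi=x-x^*$, $\hat\lambda=\lambda-\lambda^*$, $\hat\mu=\mu-\mu^*$ and $r=Ax-b$. Define
$$\begin{aligned}D&=F(x)-F(x^*)-\langle\eta^*,\xi\rangle,\\ \Gamma&=\tfrac12\|\pi\|^2-\tfrac12\|\gamma^*\|^2-\langle\gamma^*,\gamma-\gamma^*\rangle-\langle\zeta^*,\xi\rangle,\\ V&=\tfrac12(D+\Gamma)+\tfrac14\big(\|\xi\|^2+\|\xi+\hat\lambda\|_L^2+\|\hat\lambda\|_L^2+\|r-\hat\mu\|^2+\|\hat\mu\|^2+\|\gamma-\gamma^*\|^2\big),\\ H&=D+\tfrac18\|\dot x\|^2+\tfrac14\|x\|_L^2+\tfrac12\|r\|^2+\tfrac12\|\dot\gamma\|^2 .\end{aligned}$$
Both $D$ and $\Gamma$ are nonnegative, because $F$ and $(x,\gamma)\mapsto\frac12\|\pi\|^2$ are convex.

**Lemma 4.1.** *Almost everywhere along every solution,*
$$\dot V\le-H+C_0\delta^2,\tag{4}$$
*where $C_0$ depends only on the graph and the gains. In particular, $\int_0^TH=o(T)$.*

*Proof.* Let $z=\xi+\dot x/2$. Firm nonexpansiveness of $P_\Omega$ gives $\langle Q-Q^*+\dot x/2,z\rangle\le0$, where
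$$Q-Q^*=(\eta-\eta^*)+(\zeta-\zeta^*)+L(\xi+\hat\lambda)+A^T(r-\hat\mu)+Le.$$
Convexity and (2) give
$$\begin{aligned}\langle\dot x/2,z\rangle&=\tfrac14\tfrac d{dt}\|\xi\|^2+\tfrac14\|\dot x\|^2,\\ \langle\eta-\eta^*,z\rangle&\ge D+\tfrac12\dot D,\\ \langle L(\xi+\hat\lambda),z\rangle&=\tfrac14\tfrac d{dt}\big(\|\xi+\hat\lambda\|_L^2+\|\hat\lambda\|_L^2\big)+\tfrac12\|x\|_L^2,\\ \langle A^T(r-\hat\mu),z\rangle&=\tfrac14\tfrac d{dt}\big(\|r-\hat\mu\|^2+\|\hat\mu\|^2\big)+\tfrac12\|r\|^2,\\ \langle Le,z\rangle&\ge-\tfrac14\|x\|_L^2-\tfrac18\|\dot x\|^2-C_0\delta^2.\end{aligned}$$
Convexity, complementarity, $\langle\pi,g\rangle=\langle\pi,\dot\gamma\rangle$ and $g\le\dot\gamma$ yield
$$\langle\zeta-\zeta^*,\xi\rangle\ge\langle\pi-\gamma^*,g(x)\rangle\ge\langle\pi-\gamma^*,\dot\gamma\rangle.$$
Since $\dot\Gamma=\langle\zeta-\zeta^*,\dot x\rangle+\langle\pi-\gamma^*,\dot\gamma\rangle$, it follows that
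$$\langle\zeta-\zeta^*,z\rangle\ge\tfrac12\dot\Gamma+\tfrac14\tfrac d{dt}\|\gamma-\gamma^*\|^2+\tfrac12\|\dot\gamma\|^2.$$
Adding the six estimates proves (4). The last claim follows from $V\ge0$ and $\delta\to0$. □

**Theorem 4.1.** *Let $\delta$ be a threshold and let the gains be arbitrary.*

1. *If $\int_0^\infty\delta^2<\infty$, then $\delta$ is admissible for $\mathcal P$.*
2. *If $0<\nu\le1$ and $\int_0^\infty\delta^{2+2\nu}<\infty$, then $\delta$ is admissible for $\mathcal P_\nu$.*

*Proof.* Part 1 follows the argument of [1]. By (4), $(x,L\lambda,\mu,\gamma)$ is bounded and $H$ is integrable. Choose $t_k\to\infty$ such that (2) holds at $t_k$, $H(t_k)\to0$, and these variables and the subgradients converge. The limit defines a KKT point. For that point $V(t_k)\to0$, and $V(t)\le V(t_k)+C_0\int_{t_k}^\infty\delta^2$ for $t\ge t_k$. Hence $V\to0$.

For part 2, see Appendix A. □

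**Remark 2.** The exponents have the following explanation. Near a nonzero solution, $\tilde\lambda_i-\lambda_i$ is a sawtooth whose amplitude and period are both of order $\delta$. The state integrates it and ripples with amplitude $\delta^2$. Where the cost grows like the power $1+\nu$ of the distance, the ripple can push the state along the optimal set at speed $\delta^{2+2\nu}$. A projection can rectify the sawtooth before it is integrated, leaving a displacement of order $\delta$.

Next, we show that unequal gains make the ripple unavoidable. Given matrices $E$ and $X^*$, define vectors in $\mathbb R^N$ by
$$u_l=\langle E,X_l-X^*\rangle,\quad G^E_l=\langle E,\nabla f^l(X_l)-\nabla f^l(X^*)\rangle,\quad w_l=\langle E,[L(\tilde x+\tilde\lambda)]_l\rangle.$$

**Lemma 4.2.** *Suppose that the gains are not all equal, the costs are differentiable, and there are no equality or inequality constraints. Let all $X_l(t)\to X^*$, where $\langle E,X^*\rangle>0$.*

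*Then $\dot x\to0$. Moreover, some agent has a family of "regular" inter-event intervals that covers $[0,\infty)$ up to a set of finite measure, and every regular $I=[s,s+h)$ satisfies*
$$c\,\delta(s)\le h\le C\delta(s+h),\qquad\int_I\|w\|\ge ch^2.\tag{5}$$
*If there are no set constraints, then also*
$$\frac1h\int_I\|u\|+\int_I\|G^E\|\ge ch^2.\tag{6}$$

*Proof.* Up to $O(\delta)$, $\dot x$ equals $2[P_\Omega(x-\nabla F(x)-Lx-L\lambda)-x]$. This is uniformly continuous in time, since $x$ converges and $L\dot\lambda$ is bounded. Lemma 2.2 gives $\dot x\to0$.

Since $\dot\lambda_l\to X^*\neq0$, every agent triggers infinitely often. By (3), a late inter-event interval of agent $l$, with length $h'$ and right endpoint $t'$, satisfies
$$h'\|X^*\|=(1+o(1))\kappa_l\delta(t').\tag{7}$$
At $t'$, the held matrix $\tilde X_l+\tilde\lambda_l$ jumps by $h'(X^*+o(1))$.

Take agents with $\kappa_j<\kappa_i$, and $\theta>0$ with $(1+\theta)\kappa_j<(1-2\theta)\kappa_i$. Call an interval $I=[s,s+h)$ of agent $i$ regular if $s$ is sufficiently large and $\delta(s)\le(1+\theta)\delta(s+h)$. A late irregular interval has $h\le C[\delta(s)-\delta(s+h)]$ by (7), so these intervals have finite total length. Equation (7) also gives the first part of (5).

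Let $I$ be regular. By (7), every interval of agent $j$ that meets $I$ is shorter than $(1-2\theta)h$. Thus $j$ broadcasts during $[s+\theta h,\,s+(1-\theta)h]$. Consider
$$\Theta=\langle E,(\tilde X_j+\tilde\lambda_j)-(\tilde X_i+\tilde\lambda_i)\rangle.$$
It is nondecreasing on $I$, and it jumps by at least $ch$ at that broadcast. With $\tau'=(1-\theta)h$, we obtain
$$\Theta(t+\tau')-\Theta(t)\ge ch\qquad(s\le t<s+\theta h).$$
By connectivity, $\Theta=\langle p_0,w\rangle$ for a fixed vector $p_0$. This proves (5).

Without set constraints, $\dot u=-2(w+G^E)+\text{const}$. Put $k=\langle p_0,u\rangle$ and $\tau=\theta h/2$. For $s\le t\le s+\tau$,
$$k(t+\tau)-k(t)-k(t+\tau'+\tau)+k(t+\tau')\ge ch^2-C\int_I\|G^E\|.$$
Integrating over these $t$ gives (6). □

**Lemma 4.3.** *In Lemma 4.2, let $E=E_1$, $\langle E_1,X^*\rangle=1$ and $|\langle E_1,\nabla f^l(X_l)\rangle|\le C|u_l|^\nu$. Put $q=1+\nu$. Suppose that one of the following holds.*

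*(a) There are no set constraints, $1/2\le\nu\le1$, and $p=2q$.*

*(b) Every $\Omega_l$ coincides near $X^*$ with $\{X:\langle E_1,X\rangle\ge1\}$, $\nu=1$, and $p=2$.*

*Then, for all $0\le s\le t$,*
$$\int_s^t\|u\|^q\ge c\int_s^t\delta^p-C.\tag{8}$$

*Proof.* In case (a), take a regular interval $I$ and put $\bar u=(h^{-1}\int_I\|u\|^q)^{1/q}$. Hölder's inequality and (6) give $\bar u+h\bar u^\nu\ge ch^2$. Hence $\bar u\ge c\min\{h^2,h^{1/\nu}\}\ge ch^2$. By (5), $\int_I\|u\|^q\ge c\int_I\delta^{2q}$. Sum over the regular intervals inside $[s,t]$, whose complement in $[s,t]$ has bounded measure.

In case (b), $\dot x\to0$ implies $P_\Omega(x-Q)\to x^*$. At late times the projection is therefore the projection onto the half-spaces, and
$$\tfrac12\dot u_l+u_l=\big(u_l-\langle E_1,\nabla f^l(X_l)\rangle-w_l\big)^+\ge(-w_l)^+-C|u_l|.$$
Since $\sum_lw_l=0$, the sum $S=\sum_lu_l$ satisfies $\dot S+C\|u\|\ge\|w\|$. Multiply by $\delta$ and integrate. The integral of $\delta\dot S$ is bounded, by integration by parts. Thus (5) gives
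$$C\int_s^t\delta\|u\|\ge c\int_s^t\delta^2-C,$$
and Young's inequality yields (8). □

We can now give the counterexamples. For $q=1+\nu$, define
$$\operatorname{hub}(\tau)=\begin{cases}(\tau^q+\nu)/q,&0\le\tau\le1,\\ \tau,&\tau\ge1,\end{cases}\qquad f_\nu(X)=\operatorname{hub}(\|X-E_1\|_q)-\langle E_2,X\rangle.$$
The function $f_\nu$ is convex and nonnegative. It vanishes exactly on the ray $\{E_1+yE_2:y\ge1\}$. With $\bar r=\max\{1,\|X-E_1\|_q\}$,
$$\nabla f_\nu(X)=J\big((X-E_1)/\bar r\big)-E_2,$$
where $J$ applies $\tau\mapsto\operatorname{sgn}(\tau)|\tau|^\nu$ to each entry. This gradient is bounded and globally $\nu$-Hölder.

**Theorem 4.2.** *Under Assumption 3, $x(t)$ has no limit along any solution in either of the following cases.*

1. *All costs equal $f_\nu$ with $1/2\le\nu\le1$, there are no constraints, and $\int_0^\infty\delta^{2+2\nu}=\infty$.*
2. *All costs equal $f_1$, the only constraints are $\Omega_i=\{X:\langle E_1,X\rangle\ge1\}$, and $\int_0^\infty\delta^2=\infty$.*

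*Proof.* Suppose that $x(t)$ converges. We may take $\eta^*=0$ and $\lambda^*=0$, so that $D=F(x)$. Since $\int_0^TH=o(T)$, the agents have a common limit on the ray. Lemma 4.3 therefore applies.

Put $y_l=\langle E_2,X_l\rangle$, and let $\bar r_l$ be the value of $\bar r$ at $X_l$. We have $|y_l|^q+|u_l|^q\le\bar r_l^{\,q}$. Concavity of $\tau\mapsto\tau^{\nu/q}$ gives
$$-\langle E_2,\nabla f_\nu(X_l)\rangle\ge1-\Big(1-\frac{|u_l|^q}{\bar r_l^{\,q}}\Big)^{\nu/q}\ge\frac\nu q\,\frac{|u_l|^q}{\bar r_l^{\,q}}.\tag{9}$$
The projection does not affect $y_l$, and the Laplacian terms sum to zero. Since the $\bar r_l$ are bounded,
$$\frac d{dt}\sum_ly_l\ge c\|u\|^q.$$
Convergence forces $\int_0^\infty\|u\|^q<\infty$, which contradicts (8). □

These problems do not depend on the threshold, the graph or the gains. If the cost may depend on them, the optimal set need not be unbounded.

**Theorem 4.3.** *Under Assumption 3, each case of Theorem 4.2 remains true with $f_\nu$ replaced by a suitable convex cost with globally $\nu$-Hölder gradient whose minimizers form a compact segment. In case 2, the half-space can also be replaced by a compact box.*

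*Proof.* See Appendix B. □

Next, we count broadcasts. Let $M_i(T)$ be the number made by agent $i$ in $[0,T]$.

**Theorem 4.4.** *If $X_i(t)\to X^*\ne0$, then the inter-event times of agent $i$ tend to zero, and*
$$M_i(T)\ge(1-o(1))\frac{\|X^*\|}{\kappa_i}\int_0^T\frac{dt}{\delta(t)}.\tag{10}$$
*If, in addition, either part of Theorem 4.1 applies and $\log\delta$ is uniformly continuous, then $M_i(T)$ is asymptotic to the right-hand side.*

*Proof.* For $t$ in a late inter-event interval $I_k=[t_k,t_{k+1})$,
$$(1-o(1))(t-t_k)\|X^*\|\le\Big\|\int_{t_k}^tX_i\Big\|\le\kappa_i\delta(t).$$
Hence $|I_k|\to0$ and $\int_{I_k}1/\delta\le(1+o(1))\kappa_i/\|X^*\|$. Summation gives (10).

Under the additional hypotheses, $\delta(t_k)/\delta(t_{k+1})\to1$. The triggering equality then gives
$$\kappa_i\le(1+o(1))\int_{I_k}\frac{\|X_i\|+\|\dot X_i\|}{\delta}.$$
In part 1 of Theorem 4.1 we have $\dot x\in L^2$, and in part 2 we have $\dot x\to0$ by Appendix A. In both cases $\int_t^{t+1}\|\dot X_i\|\to0$. As $\delta(t)/\delta(t+1)$ is bounded, $\int_0^T\|\dot X_i\|/\delta=o(\int_0^T1/\delta)$. Summation gives the matching upper bound. □

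**Corollary 4.1.** *Under Assumption 3, consider either $\mathcal P$ with $p=2$, or $\mathcal P_\nu$ with $1/2\le\nu\le1$ and $p=2+2\nu$.*

1. *A threshold is admissible if and only if $\int_0^\infty\delta^p<\infty$.*
2. *Under an admissible threshold, every solution with a nonzero limit has $M_i(T)/T^{1+1/p}\to\infty$ for all $i$.*
3. *The threshold $\delta(t)=[(2+t)\log^2(2+t)]^{-1/p}$ is admissible. For a nonzero limit, it makes $M_i(T)$ of order $T^{1+1/p}(\log T)^{2/p}$.*

*Proof.* Part 1 combines Theorems 4.1 and 4.2. A nonincreasing $\delta\in L^p$ is $o(t^{-1/p})$. Parts 2 and 3 now follow from Theorem 4.4. □

**Remark 3.** For the threshold of [1] and a nonzero limit, Theorem 4.4 gives
$$M_i(T)\sim\frac{\|X^*\|}{\kappa_i\omega\varsigma}e^{\varsigma T}.$$
Changing the threshold lowers this to about $T^{3/2}$, or $T^{5/4}$ on $\mathcal P_1$. Under Assumption 3, no admissible threshold reaches the linear count of a periodic schedule.

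**Remark 4.** The counterexamples concern convergence of the states. The residual $H$ tends to zero in time average for every threshold. Two cases are not settled here. With equal gains, identical agents can broadcast simultaneously and produce no ripple, and we prove only sufficiency. For $\nu<1/2$, the condition $\delta\in L^{2+2\nu}$ is sufficient, while $f_{1/2}$ shows under Assumption 3 only that $\delta\in L^3$ is necessary.

## 5. Application in solving linear matrix equation

Let agent $i$ hold the rows $(B_i,C_i)$ of a linear matrix equation whose coefficient matrix has full column rank. Take $f^i(X)=\frac12\|B_iX-C_i\|^2$ and no constraints, and suppose that the least-squares solution $X^*$ is nonzero. Let $\varepsilon(t)$ be the maximum of $\|x-x^*\|$ on $[t,t+1]$, and let $n(t)$ be the total number of broadcasts in that window.

**Proposition 5.1.** *Suppose that the gains are not all equal. For every threshold and initial state, $x(t)\to x^*$ and*
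$$\liminf_{t\to\infty}\varepsilon(t)\,n(t)^2>0.$$
*For $\delta(t)=(1+t)^{-a}$ with $0<a\le1$, the product $\varepsilon(t)n(t)^2$ is bounded.*

*Proof.* Put $P=L+\operatorname{diag}(B_i^TB_i)\succ0$ and $v=L\hat\lambda$. Then
$$\dot\xi=-2(P\xi+v+Le),\qquad\dot v=L\xi.$$
For $e=0$, the function $\frac14\|\xi\|^2+\frac12\|v\|_{L^\dagger}^2$ has derivative $-\|\xi\|_P^2$. By LaSalle's principle, the linear system is exponentially stable on $\{v\in\operatorname{ran}L\}$. Since $e\to0$, we get $\xi\to0$.

Apply Lemma 4.2 with $E=X^*$. For large $t$, the regular intervals inside $[t,t+1]$ cover at least half of it. One of them has $h\ge1/(2n(t))$, and (6) gives $\varepsilon(t)\ge ch^2$.

For $\delta=(1+t)^{-a}$, stability gives $\dot x=O(\delta)$, and $\dot\delta=O(\delta^2)$. In Lemma A.1 take $\rho=\|X^*\|/4$. All late intervals are fast, so $W$, $R$ and $\dot\beta$ are $O(\delta^2)$. The pair $(\xi+2LW,\ v+L\beta)$ obeys the same stable system with input $O(\delta^2)$. Hence $\varepsilon(t)=O(\delta(t)^2)$, while (7) gives $n(t)=O(1/\delta(t))$. □

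Thus, even on a well-conditioned equation, maintaining a small error $\varepsilon$ eventually costs at least order $\varepsilon^{-1/2}$ broadcasts per unit time, whatever threshold is used.

## 6. Conclusions

Under Assumption 3, the admissible thresholds for the algorithm of [1] are exactly those in $L^2$ for general constraints. For equality constraints and $\nu$-Hölder gradients with $1/2\le\nu\le1$, they are exactly those in $L^{2+2\nu}$. The moving multiplier permits these slower thresholds in the smooth case. It also forces superlinear growth of the number of broadcasts whenever the limit is nonzero.

## Appendix

### A. Proof of Theorem 4.1, part 2

We first separate the sawtooth from its mean. Fix $\rho>0$. For agent $i$, put $d=\kappa_i\delta$. On an inter-event interval $I_k=[t_k,t_{k+1})$, put
$$h_k=|I_k|,\quad Y_k=X_i(t_k),\quad\ell_k=\int_{I_k}\|\dot X_i\|,\quad\Delta_k=d(t_k)-d(t_{k+1}).$$
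Call $I_k$ *fast* if $\|Y_k\|\ge2\rho$ and $d(t_k)\le\rho$.

**Lemma A.1.** *We can write $e=\dot W+\beta+R$, with $W$ and $\beta$ locally absolutely continuous, such that*
$$\|W\|\le C\delta^2,\qquad\|\dot\beta\|\le C(|\dot\delta|+\delta\|\dot x\|).$$
*On a fast interval of agent $i$, $h_k\le C\delta(t_{k+1})$ and $\|R_i\|\le C(\ell_k+\Delta_k)$. At all other sufficiently late times, $\|R_i\|\le C\delta$ and $\|X_i\|\le3\rho$.*

*Proof.* On a fast interval, $\|X_i-Y_k\|\le\rho$. Hence
$$\tfrac12(t-t_k)\|Y_k\|\le\|\tilde\lambda_i-\lambda_i\|\le d(t).$$
It follows that $h_k\|Y_k\|\le2d(t_{k+1})$ and $h_k\le d(t_{k+1})/\rho\le1$. Integration and the triggering equality give
$$\|e_i+(t-t_k)Y_k\|\le2\ell_k,\qquad\big|h_k\|Y_k\|-d(t_{k+1})\big|\le2\ell_k.$$

Set $W_i=\frac12(t-t_k)(t_{k+1}-t)Y_k$ on fast intervals and $W_i=0$ elsewhere. At all times, set
$$\beta_i=-\frac d2\,\frac{X_i}{\max\{\|X_i\|,\rho\}}.$$
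The last fraction is bounded and Lipschitz in $X_i$, which gives the bound on $\dot\beta$. On a fast interval, $\|W_i\|\le h_k^2\|Y_k\|/8\le C\delta^2$ and
$$e_i-\dot W_i=-\tfrac12h_kY_k+O(\ell_k)=\beta_i+O(\ell_k+\Delta_k).$$

Elsewhere, $\|R_i\|\le\frac32d$. An interval that is not fast and has $d(t_k)\le\rho$ satisfies $\|X_i\|\le3\rho$. Only finitely many intervals have $d(t_k)>\rho$. If the last of them is infinite, then $X_i\to Y_k$ while $\int X_i$ stays bounded, so $Y_k=0$. □

*Step 1: Reduction.* Put $q=1+\nu$ and assume $\delta\in L^{2q}$. Fix a KKT point, taking $x^*=0$ if zero is optimal. Define
$$K=L+A^TA,\qquad G=\nabla F(x)-\nabla F(x^*),\qquad v=L\hat\lambda-A^T\hat\mu\in\operatorname{ran}K.$$
Then (2) becomes
$$\dot\xi=-2(G+K\xi+v+Le),\qquad\dot v=K\xi.\tag{11}$$

We use the following observation twice.

**(O)** Along times tending to infinity at which $H\to0$, we have $K\xi\to0$, $G\to0$ by Lemma 2.1, and $v\to0$ by (11). Any limit $\bar x$ of $x$ along these times satisfies $K\bar x=Kx^*$ and $\nabla F(\bar x)=\nabla F(x^*)$. It is therefore optimal, and it can replace $x^*$ in (11) without changing $G$ or $v$.

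*Step 2: Filtering the error.* Let $\phi,\psi$ start at zero and solve
$$\dot\phi=-2(K\phi+\psi+Le),\qquad\dot\psi=K\phi.$$
They remain in $\operatorname{ran}K$. There the system is exponentially stable, since an eigenvalue $k>0$ of $K$ gives the characteristic polynomial $s^2+2ks+2k$. Hence $\phi,\psi\to0$.

Put $U=\frac14\|\xi-\phi\|^2+\frac12\|v-\psi\|^2_{K^\dagger}$. Subtracting the two systems and applying Lemma 2.1 and Young's inequality gives
$$\dot U=-\langle G,\xi-\phi\rangle-\|\xi-\phi\|_K^2\le-c\|G\|^{1+1/\nu}+\|G\|\|\phi\|\le C\|\phi\|^q.\tag{12}$$

The variables $\hat\phi=\phi+2LW$ and $\hat\psi=\psi+L\beta$ satisfy
$$\dot{\hat\phi}=-2(K\hat\phi+\hat\psi)+4KLW-2LR,\qquad\dot{\hat\psi}=K\hat\phi-2KLW+L\dot\beta.$$
Consequently,
$$\|\phi(t)\|\le C\delta(t)^2+Ce^{-ct}+C\int_0^te^{-c(t-s)}\big(\delta^2+\|R\|+\|\dot\beta\|\big)\,ds.\tag{13}$$

*Step 3: Integrability.* Multiply (4) by the nonincreasing function $\delta^{2\nu}$ and integrate. Since $V\ge0$, we obtain $\int_0^\infty\delta^{2\nu}H<\infty$. Treating $\|\dot x\|\le\delta$ and $\|\dot x\|>\delta$ separately gives
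$$(\delta\|\dot x\|)^q\le\delta^{2q}+\delta^{2\nu}\|\dot x\|^2.$$
Thus $\delta\|\dot x\|\in L^q$ and $\dot\beta\in L^1+L^q$. Since $q\ge2\nu$, we also have $\delta\mathbf 1_{\{H\ge c_1\}}\in L^q$ for every $c_1>0$.

On a fast interval, Hölder's inequality gives
$$h_k\ell_k^q\le h_k^q\int_{I_k}\|\dot X_i\|^q\le C\int_{I_k}(\delta\|\dot x\|)^q.$$
Also, $\sum_kh_k\Delta_k^q\le C\sum_k\Delta_k<\infty$ over fast intervals. Hence $R_i$ is $q$-integrable on their union.

*Step 4: Times near the origin.* Put $\Xi=\|x\|+\|v\|$ and fix $\epsilon>0$. We can choose $\rho,c_1>0$ such that, at almost all late times,
$$\min_i\|X_i\|\le3\rho\ \text{ and }\ H<c_1\quad\Longrightarrow\quad\Xi<\epsilon\ \text{ and zero is optimal}.$$
Indeed, along times tending to infinity with $\min_i\|X_i\|\to0$ and $H\to0$, we have $Lx\to0$ and so $x\to0$. Observation (O) then gives $v\to0$ and the optimality of zero.

Convolution with $e^{-ct}$ maps both $L^1$ and $L^q$ into $L^q$. Combining Lemma A.1, (13) and Step 3 yields
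$$\|\phi(t)\|\le\phi_1(t)+C\int_0^te^{-c(t-s)}\delta(s)\mathbf 1_{\{\Xi(s)<\epsilon\}}\,ds,\qquad\phi_1\in L^q.\tag{14}$$
The integral term is absent if zero is not optimal.

*Step 5: Convergence.* Suppose first that zero is not optimal, or that $\liminf\Xi>0$. For small $\epsilon$, (14) gives $\phi\in L^q$. By (12), $U$ is bounded, and hence so is $x$. Lemma 4.1 provides times $t_k\to\infty$ with $H(t_k)\to0$ and $x(t_k)\to\bar x$. By (O), $\bar x$ is optimal, and the function $U$ based at $\bar x$ tends to zero along $t_k$. Inequality (12) then gives $U\to0$. Thus $x\to\bar x$ and $v\to0$, and (11) gives $\dot x\to0$.

In the remaining case, $x^*=0$ and $\liminf\Xi=0$. For a constant $C_1\ge1$ independent of $\epsilon$,
$$U\le C_1\Xi^2+o(1),\qquad\Xi^2\le C_1U+o(1).$$
Given a late time $t$ with $\Xi(t)>\epsilon$, let $s<t$ be the last time with $\Xi(s)=\epsilon$. Then $s\to\infty$ as $t\to\infty$. At times $\tau\in[s,t]$, the integral in (14) is at most $o(1)e^{-c(\tau-s)}$. Hence $\int_s^t\|\phi\|^q=o(1)$, and (12) gives $U(t)\le C_1\epsilon^2+o(1)$. Therefore $\limsup\Xi\le C_1\epsilon$. As $\epsilon$ is arbitrary, $x\to0$, which is optimal. □

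### B. Proof of Theorem 4.3

We reverse the direction of the push at smaller and smaller ripple amplitudes. Constructions with alternating scales are known for central paths [13]. Let $q$ and $p$ be as in Lemma 4.3, with $\nu=1$ in case 2.

*Step 1: A family of costs.* Write $X=(1+u)E_1+yE_2+Z$, with $Z$ orthogonal to $E_1$ and $E_2$. Put $\varphi(u,\tau)=\operatorname{hub}(\|(u,\tau)\|_q)-\tau$ and
$$f_0=\varphi(u,3+y)+\varphi(u,3-y)+\|Z\|_q^q.$$
This function is convex and nonnegative, with a globally $\nu$-Hölder gradient. It vanishes exactly on the segment $\mathcal S=\{u=0,\ |y|\le2,\ Z=0\}$. In case 2, use the box $0\le u\le1$, $|y|\le3$, with the entries of $Z$ in $[-1,1]$.

Fix a smooth odd function $\chi$ supported in $[-1,1]$, with $\chi'(0)=1$. Consider smooth functions $\sigma:(0,\infty)\to[-1,1]$ that vanish on $[1,\infty)$ and satisfy $|\tau\sigma'|+|\tau^2\sigma''|\le C_2$. Here $C_2$ is a fixed constant, large enough to interpolate between any two of the constants $0,\pm1$ on an interval $[\tau,2\tau]$. Define
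$$f^\sigma=f_0+\varepsilon_0\chi(y)|u|^q\sigma(|u|).$$

On $\{0<|u|\le1,\ |y|\le1\}$ we have $\varphi(u,\tau)=\tau\Phi(u/\tau)-\tau$ for $\tau=3\pm y$, where
$$\Phi(z)=(1+|z|^q)^{1/q},\qquad\Phi''(z)=\nu|z|^{q-2}(1+|z|^q)^{1/q-2}.$$
The Hessian of $f_0$ in a direction $(u',y')$ is therefore at least
$$c|u|^{q-2}\Big[\Big(u'-\frac{uy'}{3+y}\Big)^2+\Big(u'+\frac{uy'}{3-y}\Big)^2\Big]\ge c|u|^{q-2}(u'^2+u^2y'^2).$$
The Hessian of the perturbation is at most $C\varepsilon_0|u|^{q-2}(u'^2+u^2y'^2)$ in absolute value. For small $\varepsilon_0>0$, independent of $\sigma$, the function $f^\sigma$ is thus locally convex away from $u=0$. Being $C^1$, it is convex.

Since $f_0\ge c|u|^q$ on the support of the perturbation, we may also arrange $f_0/2\le f^\sigma\le2f_0$. The bounds on $\sigma$ give $|\partial_uf^\sigma|\le C|u|^\nu$ and a Hölder constant for $\nabla f^\sigma$ independent of $\sigma$. Give every agent this cost.

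*Step 2: Uniform decay.* We claim that for all $\epsilon,j>0$ there is a time $T(\epsilon,j)$, independent of $\sigma$, with the following property. Every solution with $\|x(0)\|+\|\lambda(0)\|\le j$ satisfies $\|u(t)\|\le\epsilon$ for $t\ge T(\epsilon,j)$.

Take $\eta^*=0$ and $\lambda^*=0$, and let $\underline V$ be the minimum of $V$ over $X^*\in\mathcal S$. Since $H$ does not depend on $X^*$, $\underline V$ also satisfies (4).

Consider any sequence of costs and states with $H\to0$ and $\delta\to0$. The agents approach $\mathcal S$ and each other, and their gradients tend to zero. In case 1, $\dot x\to0$ gives $L\lambda\to0$. In case 2, it gives the same for all entries except the $E_1$-entries, whose lower limits are nonnegative. These entries sum to zero, so they vanish too. Hence $\underline V\to0$.

It follows that there is $h_0>0$, independent of $\sigma$, such that $H\ge h_0$ whenever $\underline V\ge\epsilon^2/4$ and $\delta\le h_0$. After a fixed time, $\underline V$ therefore decreases at rate at least $h_0/2$ while it exceeds $\epsilon^2/4$. Its value at that time is bounded uniformly by (4). Since $\|u\|^2\le4\underline V$, the claim follows.

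*Step 3: Choice of $\sigma$.* Start with $\epsilon_1=1/2$. Given $\epsilon_j$, put $s_j=\max\{j,T(\epsilon_j,j)\}$. Choose $t_j>s_j$ and $0<\epsilon_j'<\epsilon_j$ such that
$$\int_{s_j}^{t_j}\delta^p\ge j,\qquad(t_j-s_j)(\epsilon_j')^q\le1,$$
and set $\epsilon_{j+1}=\epsilon_j'/2$. Let $\sigma=(-1)^j$ on $[\epsilon_j',\epsilon_j]$, and interpolate in the gaps.

Suppose that some solution converges. As in Theorem 4.2, the common limit lies in $\mathcal S$, so (8) holds. Let $y_\infty$ be its $y$-coordinate. Reflecting $y$ changes the sign of $\sigma$, so we may assume $y_\infty\ge0$. Inequality (9) for $\varphi(u,3-y)$ and a first-order expansion for $\varphi(u,3+y)$ give, along the solution,
$$\partial_yf^\sigma\ge|u|^q\Big[\frac\nu q\big((3-y_\infty)^{-q}-(3+y_\infty)^{-q}\big)+\varepsilon_0\chi'(y_\infty)\sigma(|u|)+o(1)\Big].$$

Choose the parity of $j$ so that $(-1)^j\chi'(y_\infty)\ge0$. If $y_\infty>0$, the first term in brackets is positive. If $y_\infty=0$, the second equals $\varepsilon_0$ on $[\epsilon_j',\epsilon_j]$. For large $j$ of this parity, every agent satisfies $|u_l|\le\epsilon_j$ on $[s_j,t_j]$, and hence
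$$\partial_yf^\sigma(X_l)\ge c|u_l|^q-C(\epsilon_j')^q.$$
At late times the projection does not affect $y_l$. By (8),
$$\sum_l\big[y_l(s_j)-y_l(t_j)\big]\ge c\int_{s_j}^{t_j}\|u\|^q-C\ge cj-C.$$
This contradicts convergence. □
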